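# THE COMPARISON COMPLEXITY OF EXACT ARC TOLERANCE ANALYSIS FOR SPARSE NETWORKS WITH REAL COSTS

Claude

*Autonomous unpublished manuscript*

Given an optimal flow in a network with $n$ nodes and $m\ge n$ arcs, we ask how many comparisons are needed to find the exact tolerance sets of all arcs. Costs are real numbers, accessed through the four arithmetic operations and comparisons. We prove unconditionally that $\Omega(m\log(n^2/m))$ comparisons are necessary in the worst case, even for linear costs and randomized algorithms. The tolerances of a basis, in contrast, can be found in linear expected time. We also prove that $O(m\log n)$ comparisons suffice if arithmetic is free and the computation may be tailored to the network. In this model the answer is therefore $\Theta(m\log n)$ whenever $m\le n^{2-\varepsilon}$, for fixed $\varepsilon>0$. For $m\le n^{5/4-\varepsilon}$, the lower bound $\Omega(m\log n)$ also holds for directed replacement paths and Vickrey payments.

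## 1. Introduction

Let $G=(N,A)$ be a directed network with a convex cost function on each arc, and let $\bar x$ be an optimal flow. The tolerance set of an arc describes the convex functions that may take the place of its cost function without making $\bar x$ suboptimal. Sokkalingam and Sharma [15] showed that this set is determined by the nonsingleton shortest distances between the ends of the arc. They computed all these distances in $O(n^3)$ time, or in $O(nm+n^2\log n)$ time with Fibonacci heaps. Since the tolerance sets are described by only $O(m)$ numbers, one may hope for a linear time algorithm. We show that none exists among algorithms that handle real costs by arithmetic and comparisons.

For the tolerances of a basis, studied by Shier and Witzgall [13], the hope is justified. There one needs, for each tree arc, the least reduced cost of a fundamental cycle that passes through it in a given direction. Splitting each tree path at its apex turns this into the sensitivity problem for minimum spanning trees. That problem takes $O(m\,\alpha(m,n))$ time (Tarjan [16]) or $O(m)$ expected time (Dixon et al. [4]). The resulting intervals are exact for a nondegenerate basis, but they can be too small for a degenerate one. Our lower bound shows that degeneracy makes the exact analysis strictly harder.

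Polynomial lower bounds for related problems are known when an algorithm may only compare the costs of paths. Karger et al. [11] proved an $\Omega(nm)$ bound for all pairs shortest paths. Hershberger et al. [9] proved an $\Omega(m\sqrt n)$ bound for replacement paths, when $m=O(n\sqrt n)$, for a restricted class of such algorithms. Neither bound applies when other expressions may be compared. The hypothesis that all pairs shortest paths need essentially cubic time, long used to derive conditional bounds, was refuted by Alman and Vassilevska Williams [1].

For unrestricted comparisons, the classical method is to count the possible systems of shortest paths. Graham et al. [6] showed that a complete digraph has only $2^{O(n^2)}$ such systems, so the method gives nothing superlinear there; see also Cizma and Linial [2]. Eisenstat and Klein [5] obtained an $\Omega(n\log n)$ bound, in linear decision trees, for describing a whole sequence of shortest path trees in a planar graph. We know of no earlier superlinear bound, with unrestricted comparisons, for arc tolerances or replacement paths.

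We prove the following results in the model of Section 2.2.

1. For $n\le m\le n^2/2$, exact tolerance analysis needs $\Omega(m\log(n^2/m))$ comparisons in the worst case (Theorem 3.4).
2. For fixed $\varepsilon>0$ and $n\le m\le n^{5/4-\varepsilon}$, the tolerances along one shortest path already need $\Omega(m\log n)$ comparisons (Theorem 3.6). Thus, in this model, the $O(m+n\log n)$ bound for undirected replacement paths and Vickrey payments [8, 12] cannot be extended to directed graphs.
3. On every network, $O(m\log n)$ comparisons determine all nonsingleton shortest distances (Theorem 4.4). This bound is nonuniform and does not count arithmetic.
4. For $n\le m\le n^2/2$, the largest number of systems of nonsingleton shortest paths that generic costs can produce is $2^{\Theta(m\log(n^2/m))}$ (Theorem 5.2). Hence the first bound is the best that this count can give at any density.

Section 2 fixes the notation and the model. The hard networks are built in Section 3, and the upper bound is proved in Section 4. Section 5 counts the path systems, and Section 6 states what remains open.

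## 2. Notation and background

We use the following conventions:

(i) $G$ has at most $n$ nodes and at most $m$ arcs, where $n\le m\le n^2/2$;

(ii) $G$ has no loops, and at most one arc joins any two nodes;

(iii) the flow on arc $(i,j)$ lies between $0$ and $u_{ij}$;

(iv) $C^+_{ij}$ and $C^-_{ij}$ are the right and left derivatives of the arc cost at $\bar x_{ij}$, assumed finite;

(v) $[k]=\{0,1,\dots,k-1\}$, logarithms are to base 2, and paths are directed and simple.

**2.1. Tolerance limits.** The residual network $G(\bar x)$ has an arc $(i,j)$ of cost $C^+_{ij}$ when $\bar x_{ij}<u_{ij}$, and an arc $(j,i)$ of cost $-C^-_{ij}$ when $\bar x_{ij}>0$. The flow is optimal exactly when $G(\bar x)$ has no negative cycle. A path is *nonsingleton* if it has at least two arcs. Let $\tilde d_k(l)$ be the least cost of a nonsingleton path from $k$ to $l$ in $G(\bar x)$, or $\infty$ if there is none.

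**Theorem 2.1** ([15, Lemma 3.4]). *Replace the cost function of arc $(k,l)$ by a convex function $\hat C$. The optimal flow $\bar x$ stays optimal if and only if*

(a) *$\hat C^+(\bar x_{kl})\ge-\tilde d_l(k)$ in case $\bar x_{kl}<u_{kl}$, and*

(b) *$\hat C^-(\bar x_{kl})\le\tilde d_k(l)$ in case $\bar x_{kl}>0$.*

We call the applicable right-hand sides the *tolerance limits* of the arc. Exact tolerance analysis is the computation of all these limits.

**2.2. The model of computation.** The network, capacities, supplies and flow are fixed and known. The input is the real vector $c$ of residual costs.

A *computation tree* is a binary tree in which each internal node makes a *comparison* "is $\psi(c)\ge0$?", and each leaf returns a list of values $\psi(c)$. Each $\psi$ may be any quotient of real polynomials whose denominator is nonzero on the inputs that reach that node.

An algorithm that handles the costs by $+,-,\times,\div$ and comparisons unfolds into such a tree, whatever it does with its discrete data. This includes the algorithm of [15]. Taking a minimum of two numbers counts as a comparison. Rounding a cost and reading its bits are not available operations.

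A randomized algorithm is a random choice of a tree. We say that a problem *needs $h_0$ comparisons* if the following holds: whenever a randomized algorithm has, on every input, probability at least $1/2$ of answering correctly within $h$ comparisons, then $h\ge h_0$. By Markov's inequality, an algorithm that never errs then makes at least $h_0/2$ comparisons in expectation in the worst case.

**2.3. A hard function.** For an integer $K\ge2$, put

$$\varphi(z)=\sum_{r\in[K]}\min(z,r).\tag{2.1}$$

The next lemma is a standard count of leaves.

**Lemma 2.2.** *Let $\alpha$ and $\beta\ne0$ be constants. Computing $\alpha+\beta\sum_{i=1}^J\varphi(z_i)$ for $z\in(0,K)^J$ needs $J\log K-1$ comparisons.*

*Proof.* For $a\in[K]$, the slope of $\varphi$ on $(a,a+1)$ is $K-1-a$. Hence the function to be computed agrees with a different affine function on each of the $K^J$ open unit cubes of the grid.

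Suppose that a leaf returning $\psi_1/\psi_2$ is correct on a set of positive measure in a cube with affine function $\ell$. The polynomial $\psi_1-\ell\psi_2$ then vanishes identically. Since $\psi_2$ is not the zero polynomial, this happens for at most one cube.

A tree has at most $2^h$ leaves of depth at most $h$. On a uniformly random $z$, it therefore succeeds within $h$ comparisons with probability at most $2^hK^{-J}$. Averaging over the choice of the tree gives $1/2\le2^hK^{-J}$. □

## 3. A lower bound for arc tolerance analysis

We construct a network whose tolerance limits add up to the function of Lemma 2.2, with $J=\Omega(m)$ and $K$ a power of $n^2/m$. That function has $JK$ terms $\min(z_i,r)$, far more than there are arcs. We attach each term to a pair of consecutive links of an auxiliary graph, and let each tolerance limit collect many terms along a long path.

The auxiliary graph uses two known ideas. Lattice paths that alternate between two directions come from Hesse [10]. Convexity is used to make lattice paths uniquely shortest, as in Coppersmith and Elkin [3].

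**3.1. The skeleton.** Fix integers $K\ge2$, $H\ge1$ and $L\ge2$, and let $R=LKH$. For $\kappa\in\{1,K\}$, define

$$f_\kappa(a)=\kappa a(a+1)-a.\tag{3.1}$$

The *skeleton* has a *point* $(t,p)$ for each layer $t=0,\dots,L$ and each $p\in\mathbb Z_R^2$. Points in layers $1,\dots,L-1$ are *inner*. For $t=1,\dots,L$, there is a *link* from $(t-1,p)$ to $(t,p+(a,b))$ for each of the following displacements:

(i) if $t$ is odd, $(a,b)\in[H]\times[KH]$, with cost $1+f_K(a)+f_1(b)$;

(ii) if $t$ is even, $(a,b)\in[KH]\times[H]$, with cost $1+f_1(a)+f_K(b)$.

A link is called odd or even according to $t$. The *residue* of an even link $e$ with displacement $(a,b)$ is $\rho(e)=a\bmod K$.

For $p\in\mathbb Z_R^2$ and $\lambda,\mu\in[KH]$, the *route* $W(p,\lambda,\mu)$ runs from $(0,p)$ to layer $L$. It uses the displacement $(\lfloor\lambda/K\rfloor,\mu)$ at every odd step and $(\lambda,\lfloor\mu/K\rfloor)$ at every even step.

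**Property 3.1.** Every other skeleton path with the same ends as a route costs at least one unit more than the route. Different triples $(p,\lambda,\mu)$ give different pairs of ends.

*Proof.* As $a-1$ increases to $a$, the quantity $f_\kappa(a)-2\lambda a$ changes by $2(\kappa a-\lambda)-1$. This is negative if $\kappa a\le\lambda$ and positive otherwise. So $\lfloor\lambda/\kappa\rfloor$ is its only minimizer among the nonnegative integers.

Both coordinates of the total displacement $(X,Y)$ of a path lie in $[R]$. The ends of the path therefore determine $X$ and $Y$ as integers. Subtract $2\lambda a+2\mu b$ from the cost of every link with displacement $(a,b)$. All paths with given ends lose the same amount $2\lambda X+2\mu Y$. After the subtraction, $W(p,\lambda,\mu)$ uses the unique cheapest displacement at every step. It is thus the unique shortest path, and the gap is at least 1 because the costs are integers.

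The first two links of a route determine $p$, $\mu$ and $\lambda$. Different triples therefore give different paths, and by uniqueness these have different pairs of ends. □

**Property 3.2.** Let $e$ be an odd link incident with an inner point $v$. Exactly $K$ routes contain $e$. Their even links at $v$ have the residues $0,1,\dots,K-1$, once each.

*Proof.* Let $(a,b)$ be the displacement of $e$. A route through $e$ must have $\mu=b$ and $\lambda=Ka+r$ with $r\in[K]$. For each $r$, exactly one starting point makes the route pass through $e$. All even links of that route have residue $r$. □

Let $E$ be the number of links and $T$ the number of routes. Let $J$ be the number of pairs $(e,v)$ as in Property 3.2. Then

$$E=LR^2KH^2,\qquad T=R^2K^2H^2,\qquad J=(L-1)R^2KH^2\ge E/2.\tag{3.2}$$

**3.2. The core.** Introduce a variable $z_{e,v}\in(0,K)$ for each of the $J$ pairs, and let $\eta=1/(LK)$. Replace every inner point $v$ by two nodes $v^0,v^1$, and keep the other points as single nodes. Replace every link $e$ by arcs from all copies of its tail to all copies of its head. Such an arc has the cost of $e$, plus a surcharge at each of its two ends:

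(i) $\eta z_{e,v}$, if $e$ is odd and the end is $v^0$;

(ii) $\eta\rho(e)$, if $e$ is even and the end is $v^1$;

(iii) zero in all other cases.

We call the result the *core*. It is acyclic, with $2LR^2$ nodes and at most $4E$ arcs. Its costs are positive and are affine functions of $z$. For a route $W$, let $\delta(W)$ be the distance in the core between the ends of $W$.

**Lemma 3.3.** *There is a constant $\alpha$, independent of $z$, such that*

$$\sum_W\delta(W)=\alpha+\eta\sum_{(e,v)}\varphi(z_{e,v}).\tag{3.3}$$

*Proof.* A core path from layer 0 to layer $L$ is a skeleton path together with a free choice of one copy of each of its inner points. At an inner point $v$, the path has one odd link $e$ and one even link $e'$. It pays the surcharge $\eta z_{e,v}$ if it chooses $v^0$, and $\eta\rho(e')$ if it chooses $v^1$.

The total surcharge is nonnegative and less than $LK\eta=1$. By Property 3.1, a shortest core path between the ends of $W$ must therefore follow $W$. Consequently,

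$$\delta(W)=\operatorname{cost}(W)+\eta\sum_v\min\bigl(z_{e,v},\rho(e')\bigr),\tag{3.4}$$

where $v$ ranges over the inner points of $W$, and $e,e'$ are the odd and even links of $W$ at $v$. Sum over all routes. By Property 3.2, the minima containing a given variable $z_{e,v}$ add up to $\varphi(z_{e,v})$. □

Below we take $g$ disjoint copies of the core, with separate variables. Substituting affine functions of $z$ for the costs turns a computation tree in $c$ into one in $z$ of the same shape. By Lemmas 2.2 and 3.3, computing the sum of $\delta(W)$ over all $gT$ routes therefore needs

$$gJ\log K-1\tag{3.5}$$

comparisons. Let $M$ be a constant larger than the cost of every core path, for every $z$.

**3.3. Tolerances of a circulation.** For each route $W$, from $p$ to $q$ say, add a *return arc* $(q,p)$ of cost $M$. Give all arcs capacity 1 and all nodes supply 0. The costs are positive, so $\bar x=0$ is the unique optimal flow and $G(\bar x)=G$.

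A path containing a return arc costs at least $M$, and a core path from $p$ to $q$ has $L\ge2$ arcs. Hence $\tilde d_p(q)=\delta(W)$, and the tolerance limit of the return arc is $-\delta(W)$.

**Theorem 3.4.** *There is an absolute constant $\gamma>0$ with the following property. For all sufficiently large $n$ and all $m$ with $n\le m\le n^2/2$, there is a network with at most $n$ nodes and $m$ arcs on which exact tolerance analysis needs $\gamma m\log(n^2/m)$ comparisons, in the sense of Section 2.2. This holds for unit capacities, positive linear real costs and the zero flow. It holds even if only the sum of the tolerance limits of a prescribed set of arcs is required.*

*Proof.* Take $L=K$. Then $E=T=K^6H^4$. One core with its return arcs has $2K^5H^2$ nodes and at most $5E$ arcs. Put $\sigma=n^2/m$, and suppose first that $\sigma\ge6400$. Choose

$$K=\bigl\lfloor(\sigma/100)^{1/6}\bigr\rfloor\ge2,\qquad H=\bigl\lceil\sqrt{m/n}\,\bigr\rceil,\qquad g=\lfloor m/(5E)\rfloor.\tag{3.6}$$

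Since $m/n\le H^2\le4m/n$, we have $5E\le5(\sigma/100)(16m^2/n^2)<m$. Thus $g\ge m/(10E)$, and $gJ\ge m/20$ by (3.2). The network has at most $m$ arcs, and its number of nodes is

$$2gK^5H^2\le\frac{2m}{5KH^2}\le n.$$

By (3.5), the sum of the limits of the return arcs needs $(m/20)\log K-1=\Omega(m\log\sigma)$ comparisons.

If $\sigma<6400$, use the same construction with $\lfloor n^2/6400\rfloor$ in place of $m$. For large $n$ this number lies between $n$ and $m$. The resulting bound is $\Omega(n^2)$, which is again $\Omega(m\log\sigma)$. □

A vanishing proportion of degenerate arcs is enough to force the extra logarithm. Recall that a basic arc is degenerate if its flow is at a bound.

**Corollary 3.5.** *Fix $0<\varepsilon<1/2$. There are connected networks with $\Theta(n)$ nodes and arcs, linear real costs, and a basic optimal flow with $O(n^{1/2+\varepsilon})$ degenerate basic arcs, on which exact tolerance analysis needs $\Omega(n\log n)$ comparisons.*

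*Proof.* Apply Theorem 3.4 with at most $k=\lceil n^{1/2+\varepsilon}\rceil$ nodes and $n$ arcs. Add a path on $n$ new nodes, whose arcs have cost 0 and capacity 2, and send one unit along it. Add one empty arc of cost 1 and capacity 1 from this path to each old component.

The flow is optimal, and the old tolerance limits are unchanged. The arcs strictly between their bounds are those of the new path. The flow is therefore basic, and a basis has at most $k$ further arcs. □

**3.4. Tolerances along a shortest path.** We now attach the cores to a single path instead of adding return arcs, in the manner of Hershberger et al. [9]. Number the routes $W_1,\dots,W_s$, where $s=gT$, and let $W_k$ run from $p_k$ to $q_k$. Add a path $w_0,w_1,\dots,w_s$ with arcs of cost 0. For each $k$, add an arc $(w_{k-1},p_k)$ of cost $(s+1-k)M$ and an arc $(q_k,w_k)$ of cost $kM$.

Give all arcs capacity 1, and send one unit from $w_0$ to $w_s$ along the new path. This is the unique optimal flow, and all residual costs are nonnegative. We claim that the tolerance limit of $(w_{k-1},w_k)$ is

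$$\tilde d_{w_{k-1}}(w_k)=(s+1)M+\delta(W_k).\tag{3.7}$$

Indeed, the residual arcs of the new path point backwards. So a residual path from $w_{k-1}$ to $w_k$ contains an excursion through a core from some $w_{i-1}$ to some $w_j$, with $i\le k\le j$. The first and last arcs of the excursion together cost $(s+1+j-i)M$. If $i<j$, this exceeds the right-hand side of (3.7). If $i=j=k$, the cheapest excursion has exactly that cost, and it is itself a path from $w_{k-1}$ to $w_k$.

The same argument shows that (3.7) is the distance from $w_0$ to $w_s$ in $G$ after deletion of $(w_{k-1},w_k)$. This is the *replacement distance* of the arc. Since the path has cost 0, it is also the Vickrey payment to the arc.

**Theorem 3.6.** *Fix $\varepsilon>0$, and let $n\le m\le n^{5/4-\varepsilon}$. On some directed network with at most $n$ nodes and $m$ arcs, nonnegative real costs and a given shortest path, computing the tolerance limits of the path arcs needs $\Omega(m\log n)$ comparisons, in the sense of Section 2.2. The same holds for their replacement distances and for the total Vickrey payment.*

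*Proof.* Take $L=K^2H^2$, so that $T=K^8H^8$ and $E=K^9H^{10}\ge2T$. Each core has $2T$ nodes. The whole network has $3gT+1\le4gT$ nodes and at most $g(4E+3T)\le6gE$ arcs. Put $\tau=n^5/m^4\ge n^{4\varepsilon}$, and choose

$$K=\bigl\lfloor(\tau/2^{13})^{1/9}\bigr\rfloor,\qquad H=\bigl\lceil\sqrt{m/n}\,\bigr\rceil,\qquad g=\lfloor m/(6E)\rfloor.\tag{3.8}$$

For large $n$, we have $K\ge2$ and $\log K=\Omega(\log n)$. Since $H^{10}\le2^{10}m/\tau$, we also have $6E<m$. Hence $g\ge m/(12E)$ and $gJ\ge m/24$. The number of nodes is at most $4m/(6KH^2)\le n$. The result follows from (3.5) and (3.7). □

## 4. Finding nonsingleton shortest paths with few comparisons

The number of comparisons, with arithmetic free, is the topological complexity of Smale [14]. Grigoriev [7] showed that the signs of a family of polynomials can be found with a number of comparisons logarithmic in the number of sign patterns. Applied directly to all differences of path costs, this gives $O(mn\log n)$.

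We obtain $O(m\log n)$ by descending through the faces of a single polytope. The use of polynomial approximation to turn an open cover into comparisons is familiar in this area; see Vassiliev [18].

**4.1. Choosing a member of an open cover.**

**Lemma 4.1.** *Let $V$ be a nonzero subspace of $\mathbb R^\nu$, and let open subsets $U_1,\dots,U_r$ of its unit sphere cover that sphere. Let $\omega_1,\dots,\omega_r$ be positive numbers with sum 1. There is a computation tree that, given $y\in V\setminus\{0\}$, returns an index $i$ with $y/\|y\|\in U_i$. When it returns $i$, it has made at most $3+3\log(1/\omega_i)$ comparisons.*

*Proof.* By Kraft's inequality, there is a binary tree with leaves $1,\dots,r$ in which leaf $i$ has depth at most $\lceil\log(1/\omega_i)\rceil$. We may assume that every internal node has two children. We assign to each node a compact set $X$ that is covered by the sets $U_i$ of the leaves below it. The root receives the whole sphere.

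At an internal node, let $U'$ and $U''$ be the unions of the sets $U_i$ below its two children. The compact sets $X\setminus U''$ and $X\setminus U'$ are disjoint. By the Weierstrass approximation theorem, some polynomial $\psi$ is positive on the first and negative on the second. Assign to the children the compact sets

$$X\cap\{\psi\ge0\}\subseteq U',\qquad X\cap\{\psi\le0\}\subseteq U''.\tag{4.1}$$

Move to the first child if $\psi(y/\|y\|)\ge0$, and to the second otherwise. Then $y/\|y\|$ always lies in the set of the current node, so the leaf reached is a correct answer.

It remains to avoid the square root in $\|y\|$. If $\psi$ has degree $k$, then

$$\|y\|^k\psi(y/\|y\|)=\psi_0(y)+\psi_1(y)\|y\|$$

for polynomials $\psi_0,\psi_1$, because $\|y\|^2$ is a polynomial. Test $\psi_0\ge0$ and $\psi_1\ge0$. If the answers agree, they decide the move. Otherwise, one test of $\pm(\psi_0^2-\psi_1^2\|y\|^2)\ge0$ decides it. Each move thus takes at most three comparisons. □

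**4.2. Minimizing over a polytope.** A *flag* of a $k$-dimensional polytope $Q$ is a chain of faces $F_0\subset F_1\subset\dots\subset F_k=Q$ with $\dim F_i=i$. Let $\Phi(Q)$ be the number of flags. For $k\ge1$, it equals the sum of $\Phi(F)$ over the facets $F$ of $Q$.

**Lemma 4.2.** *For every $k$-dimensional polytope $Q\subset\mathbb R^\nu$, there is a computation tree of depth at most $4k+3\log\Phi(Q)$ that, given $c\in\mathbb R^\nu$, returns a vertex minimizing $c\cdot x$ over $Q$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $V$ be the subspace parallel to the affine hull of $Q$, and let $y$ be the orthogonal projection of $c$ onto $V$. The vectors $c$ and $y$ have the same minimizers on $Q$. One comparison decides whether $\|y\|^2=0$, in which case any vertex will do.

For a facet $F$, let $U_F$ consist of the unit vectors $u\in V$ whose minimum over the vertices of $F$ is strictly smaller than their minimum over the other vertices of $Q$. This set is open. A unit vector of $V$ is not constant on $Q$, so its minimizers form a proper face, which lies in a facet. Hence the sets $U_F$ cover the sphere.

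Lemma 4.1, with weights $\Phi(F)/\Phi(Q)$, finds a facet $F$ that contains all minimizers. Continue with the tree for $F$. The total number of comparisons is at most

$$1+3+3\log\frac{\Phi(Q)}{\Phi(F)}+4(k-1)+3\log\Phi(F)=4k+3\log\Phi(Q).\qquad\square$$

**Lemma 4.3.** *If $Q$ has dimension $k$ and its vertices lie in $\{0,\dots,B\}^\nu$, where $B\ge1$, then $\Phi(Q)\le(k+1)!\,k!\,B^k$.*

*Proof.* The affine hull of $Q$ projects bijectively onto some $k$ coordinates, so we may assume that $\nu=k$. Triangulate $Q$ using only its vertices. Each $k$-simplex has volume at least $1/k!$, so there are at most $k!\,B^k$ of them.

The triangulation restricts to a triangulation of each face. Given a flag, we can therefore choose in turn simplices $S_0\subset S_1\subset\dots\subset S_k$ of the triangulation with $S_i\subseteq F_i$ and $\dim S_i=i$. This chain determines the flag, since $F_i$ is the smallest face containing $S_i$. Each $k$-simplex is the last member of $(k+1)!$ chains. □

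**4.3. The computation tree.** For every ordered pair of nodes joined by a nonsingleton path in $G(\bar x)$, take the convex hull of the arc incidence vectors of all such paths. Let $Q$ be the Minkowski sum of these polytopes. Its vertices lie in $\{0,\dots,n^2\}^\nu$, where $\nu\le2m\le n^2$. By Lemma 4.3, $\log\Phi(Q)=O(m\log n)$.

Every vertex of $Q$ is a sum of incidence vectors, with one path for each pair. Fix one such representation for each vertex. If the vertex minimizes $c$ over $Q$, then each of its paths has minimum cost, since otherwise exchanging that path would give a better point of $Q$. Each leaf of the tree in Lemma 4.2 can therefore return the costs of these paths. Together with Theorem 3.4, this proves the following.

**Theorem 4.4.** *For every network and optimal flow, there is a deterministic computation tree of depth $O(m\log n)$ that finds all nonsingleton shortest distances, and hence all tolerance limits, from the residual costs. For fixed $\varepsilon>0$ and $n\le m\le n^{2-\varepsilon}$, the worst-case number of comparisons for exact tolerance analysis in the model of Section 2.2 is therefore $\Theta(m\log n)$, with or without randomization.*

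## 5. Counting systems of nonsingleton shortest paths

The bounds of Theorems 3.4 and 4.4 separate when $m$ is close to $n^2$. We show that no better construction can close this gap by producing more systems of paths.

Fix the residual graph. Call a cost vector *generic* if every directed cycle has positive cost and distinct paths with the same ends have distinct costs. Every cost vector without negative cycles is a limit of generic ones.

The *system* of a generic vector is its list of shortest paths $P_{uv}$, over all pairs $u\ne v$ joined by a path. Each $P_{uv}$ is also the unique shortest walk. The *table* of the vector is its list of shortest nonsingleton paths. There are finitely many tables, so by continuity every cost vector without negative cycles has an optimal table among them.

Let $\sigma=n^2/m\ge2$. The number of multisets of size at most $b$ from a set of size $a$ is $\binom{a+b}{a}$. We use the following consequence:

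$$\binom{a+b}{a}=2^{O(m\log\sigma)}\quad\text{if }\min(a,b)=O(m)\text{ and }\max(a,b)=O(m\sigma^2).\tag{5.1}$$

As in Graham et al. [6], we recover paths from counts of how often their parts are used. To keep the counts short on sparse graphs, we use random hubs in the manner of Ullman and Yannakakis [17].

**Lemma 5.1.** *The number of systems is $2^{O(m\log\sigma)}$.*

*Proof.* Fix a generic $c$. Make each node a *hub* independently with probability $\sigma^{-1/2}$. Compress each path $P_{uv}$ as follows. If it contains at least two hubs other than $u$, let $w$ and $w'$ be the first and last of them, and replace the subpath between them by the symbol $\langle w,w'\rangle$. This subpath is $P_{ww'}$, and it has fewer arcs than $P_{uv}$.

The expected number of arcs left in a path is at most $2\sqrt\sigma$, by two geometric waiting times, one from each end. The expected number of hubs is at most $\sqrt m$. By Markov's inequality, some choice has at most $3\sqrt m$ hubs and leaves at most $9n^2\sqrt\sigma$ arcs and symbols in all the paths together.

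Record this set of hubs, and the number of occurrences of each arc and each symbol. There are at most $11m$ different arcs and symbols. By (5.1) and $n\le m$, the number of records is at most $2^n2^{O(m\log\sigma)}=2^{O(m\log\sigma)}$.

Suppose that a generic $c'$, with shortest paths $P'_{uv}$, has the same record as $c$. In the compressed form of $P'_{uv}$, replace any symbol $\langle w,w'\rangle$ by $P_{ww'}$. This gives a walk $X_{uv}$ from $u$ to $v$. Since the records agree,

$$\sum c(X_{uv})=\sum c(P_{uv}).$$

Shortest walks are unique, so $X_{uv}=P_{uv}$ for every pair.

We now show that $P'_{uv}=P_{uv}$, by induction on the number of arcs of $P'_{uv}$. If its compressed form has a symbol $\langle w,w'\rangle$, then $P'_{ww'}=P_{ww'}$ by induction. With or without a symbol, it follows that $P'_{uv}=X_{uv}=P_{uv}$. Thus the record determines the system. □

The passage from systems to tables uses the observation behind the reoptimization procedure of [15]: the subtrees below the children of a root are disjoint.

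**Theorem 5.2.** *For large $n$ and $n\le m\le n^2/2$, the largest number of tables of a network with at most $n$ nodes and $m$ arcs is $2^{\Theta(m\log(n^2/m))}$.*

*Proof.* In the network of Theorem 3.4, each table expresses $\sum_W\delta(W)$ as one affine function of $z$ wherever that table is optimal. This sum has $K^{gJ}$ distinct affine pieces, which proves the lower bound.

For the upper bound, fix a system. A table can differ from it only at the at most $2m$ pairs $(p,q)$ for which $P_{pq}$ is a single arc. Consider such a pair that has a nonsingleton path, and let $Y_{pq}$ be the shortest one. Let $D_p(q)$ consist of $q$ and its descendants in the shortest path tree rooted at $p$. Let $i$ be the last node of $Y_{pq}$ outside $D_p(q)$.

If $i\ne p$, then $P_{pi}$ avoids $D_p(q)$. Following it by the part of $Y_{pq}$ after $i$ gives a nonsingleton path. By uniqueness, $Y_{pq}$ begins with $P_{pi}$. If $i=p$, we take this initial part to be empty. The rest of $Y_{pq}$ has at most $|D_p(q)|$ arcs. For fixed $p$ the sets $D_p(q)$ are disjoint, so the remaining parts have at most $n^2$ arcs altogether.

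The sum of the incidence vectors of the paths $Y_{pq}$ is therefore specified by a multiset of at most $2m$ pairs $(p,i)$ and a multiset of at most $n^2$ arcs. By (5.1), it has $2^{O(m\log\sigma)}$ possible values.

If generic vectors $c$ and $c'$ have the same system and the same sum, then $\sum c(Y'_{pq})=\sum c(Y_{pq})$. This forces $Y'_{pq}=Y_{pq}$ for every pair. Each system thus gives $2^{O(m\log\sigma)}$ tables, and Lemma 5.1 completes the proof. □

## 6. Concluding remarks

With real costs handled by arithmetic and comparisons, the algorithm of [15] cannot be improved to linear time, although linear expected time is possible for a nondegenerate basis. For $n\le m\le n^{2-\varepsilon}$, the worst-case number of comparisons is of order exactly $m\log n$.

The tree of Theorem 4.4 depends on the network and may test polynomials of very high degree, so it does not give a fast algorithm. The optimal running time remains open. The theorem does show that any lower bound above $m\log n$ must charge for more than comparisons, or must restrict their form. Our lower bounds do not cover algorithms that round the costs or read their bits. Finally, for $m=\Theta(n^2)$ our bounds on comparisons differ by a factor of $\log n$, and by Theorem 5.2 counting tables cannot raise the lower one.

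## References

[1] J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, preprint, 2026, arXiv:2610.06783.

[2] D. Cizma and N. Linial, *On the number of path systems*, preprint, 2025, arXiv:2508.21379.

[3] D. Coppersmith and M. Elkin, *Sparse sourcewise and pairwise distance preservers*, SIAM J. Discrete Math. **20** (2006), 463–501.

[4] B. Dixon, M. Rauch, and R. E. Tarjan, *Verification and sensitivity analysis of minimum spanning trees in linear time*, SIAM J. Comput. **21** (1992), 1184–1192.

[5] D. Eisenstat and P. N. Klein, *Linear-time algorithms for max flow and multiple-source shortest paths in unit-weight planar graphs*, Proc. 45th ACM Symposium on Theory of Computing, 2013, pp. 735–744.

[6] R. L. Graham, A. C. Yao, and F. F. Yao, *Information bounds are weak in the shortest distance problem*, J. Assoc. Comput. Mach. **27** (1980), 428–444.

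[7] D. Grigoriev, *Topological complexity of the range searching*, J. Complexity **16** (2000), 50–53.

[8] J. Hershberger and S. Suri, *Vickrey prices and shortest paths: what is an edge worth?*, Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 252–259; erratum, Proc. 43rd Symposium, 2002.

[9] J. Hershberger, S. Suri, and A. Bhosle, *On the difficulty of some shortest path problems*, ACM Trans. Algorithms **3** (2007), no. 1, Article 5.

[10] W. Hesse, *Directed graphs requiring large numbers of shortcuts*, Proc. 14th ACM-SIAM Symposium on Discrete Algorithms, 2003, pp. 665–669.

[11] D. R. Karger, D. Koller, and S. J. Phillips, *Finding the hidden path: time bounds for all-pairs shortest paths*, SIAM J. Comput. **22** (1993), 1199–1217.

[12] K. Malik, A. K. Mittal, and S. K. Gupta, *The k most vital arcs in the shortest path problem*, Oper. Res. Lett. **8** (1989), 223–227.

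[13] D. R. Shier and C. Witzgall, *Arc tolerances in shortest path and network flow problems*, Networks **10** (1980), 277–291.

[14] S. Smale, *On the topology of algorithms. I*, J. Complexity **3** (1987), 81–89.

[15] P. T. Sokkalingam and P. Sharma, *A combinatorial arc tolerance analysis for network flow problems*, J. Appl. Math. Decis. Sci. (2005), 83–94, DOI 10.1155/JAMDS.2005.83.

[16] R. E. Tarjan, *Sensitivity analysis of minimum spanning trees and shortest path trees*, Inform. Process. Lett. **14** (1982), 30–33.

[17] J. D. Ullman and M. Yannakakis, *High-probability parallel transitive-closure algorithms*, SIAM J. Comput. **20** (1991), 100–125.

[18] V. A. Vassiliev, *Complements of Discriminants of Smooth Maps: Topology and Applications*, American Mathematical Society, Providence, 1992.
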